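# The Three-Schemes Theorem for the Gibbs Sampler: A Counterexample and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

The three-schemes theorem of Liu (1994) asserts that the forward operators of the collapsed, grouped, and standard systematic-scan Gibbs samplers on $d$ components satisfy $\|\mathbf F_c\|\le\|\mathbf F_g\|\le\|\mathbf F_s\|$. This article shows that the theorem cannot be proved at full strength, because its first inequality is false for every $d\ge4$. Four binary variables give a counterexample that can be checked by hand. The second inequality holds for all $d$, and the first holds for $d\le3$ or under a conditional independence assumption; each follows from one identity between projections. For an arbitrary target and $d\ge3$, a few more lines give the replacement $1-\|\mathbf F_g\|^2\le(d-2)(1-\|\mathbf F_c\|^2)$. Normal targets in which the collapsed component may be a vector show that the factor $d-2$ cannot be lowered.

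KEY WORDS: Collapsing; Conditional expectation; Forward operator; Grouping; Maximal correlation; Orthogonal projection.

## 1. INTRODUCTION

A Gibbs sampler for $X=(x_1,\ldots,x_d)$ can often be run in more than one way. The *standard* scheme redraws $x_1,\ldots,x_d$ in turn from their full conditional distributions. The *grouped* scheme draws the last two components jointly. The *collapsed* scheme integrates out $x_d$ and applies the standard scheme to the marginal distribution of $X^-=(x_1,\ldots,x_{d-1})$. Theorem 1 of Liu (1994) states that their forward operators, acting on functions with mean 0 and finite variance, satisfy

$$\|\mathbf F_c\|\le\|\mathbf F_g\|\le\|\mathbf F_s\|. \tag{1}$$

The published proof goes through four lemmas on maximal correlations and the joint law of consecutive states. The result is still quoted for arbitrary $d$ (e.g., Papamichalis and Ruane 2026, remark A.17).

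Is there a simpler proof of (1)? In this generality there is no proof at all, since we exhibit a strictly positive distribution on $\{-1,1\}^4$ for which

$$\|\mathbf F_s\|^2=\|\mathbf F_g\|^2=\frac29<\frac{233}{1024}\le\|\mathbf F_c\|^2 .$$

We therefore prove a corrected theorem. It keeps the grouping inequality, coincides with (1) when $d=3$, and has the best possible constant for every larger $d$. Its proof needs no lemmas and does not use maximal correlation.

The three-component case of (1) is due to Liu, Wong, and Kong (1994, thm. 5.1), and the treatment of Gibbs steps as projections goes back to Amit (1991). Our proofs of the valid cases of (1) let a smaller projection absorb a larger one. This device is not new. Mak and Hobert (2026, lemma 4.2) used it in a form that yields the grouping inequality on taking adjoints, and van Dyk and Park (2008) showed the benefit of sampling more components in the first step of a scan. Summing the Pythagorean losses along a product of projections is also standard (Badea, Grivaux, and Müller 2011; Gaitonde and Mossel 2024).

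The closest precedent for the corrected collapsing inequality is the qualitative result of Mak and Hobert (2026) that grouped and collapsed samplers inherit a spectral gap from the standard one. A detour through random scans, using the comparisons collected by Kwon (2026), would give a factor of order $d^2$ in place of $d-2$. The known examples in which grouping slows a sampler (Liu et al. 1994; Roberts and Sahu 1997) concern spectral radii, and those of Holroyd (2011) on harmful extra updates concern total variation. They do not contradict (1). To our knowledge, the failure of (1) and the sharp factor $d-2$ have not been reported before.

Section 2 expresses the three schemes through projections. Section 3 presents two examples and locates the gap in the original argument. Section 4 states the general results, whose proofs are in the Appendix.

## 2. THE THREE SCHEMES AS PRODUCTS OF PROJECTIONS

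Let $X$ have density $\pi$ with respect to a product measure; each component may be a vector. When $d=2$, the grouped and collapsed schemes give independent draws and (1) is trivial, so we assume $d\ge3$. Let $L_0^2(\pi)$ be the space of functions $t(X)$ with mean 0 and $\|t\|^2=E(t^2)<\infty$. The forward operator of a chain is $\mathbf Ft(X)=E\{t(X^{(1)})\mid X^{(0)}=X\}$.

Write $X_{[-A]}$ for the components with indices outside $A$, and define

$$P_it=E\{t\mid X_{[-i]}\}\quad(i\le d),\qquad R_it=E\{t\mid X_{[-\{i,d\}]}\}\quad(i\le d-1).$$

These are orthogonal projections on $L_0^2(\pi)$, so their norms are at most 1. The tower property gives

$$P_iR_i=R_iP_i=R_i,\qquad P_dR_i=R_iP_d=R_i. \tag{2}$$

Redrawing $x_i$ acts on functions as $P_i$, and redrawing the pair $(x_i,x_d)$ acts as $R_i$. On functions of $X^-$, the operator $R_i$ is also the collapsed update of $x_i$. Hence

$$\mathbf F_s=P_1\cdots P_d,\qquad \mathbf F_g=P_1\cdots P_{d-2}R_{d-1},\qquad \mathbf F_c=R_1\cdots R_{d-1}. \tag{3}$$

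Strictly speaking, $\mathbf F_c$ acts on functions of $X^-$, which form the range of $P_d$. Because $R_{d-1}=R_{d-1}P_d$, the last product in (3) vanishes on the orthogonal complement of that range. We may therefore regard it as an operator on all of $L_0^2(\pi)$ without changing its norm.

## 3. TWO EXAMPLES

Both examples use the following fact. If several components are conditionally independent given the rest, then redrawing them in turn is the same as redrawing them jointly.

### 3.1 Four Binary Variables

On $\{-1,1\}^4$, let

$$\pi(X)=\frac1{16}\Big(1+\frac S3\Big),\qquad S=x_3(x_1+x_2)+x_4(x_1-x_2). \tag{4}$$

The form $S$ is the one in the inequality of Clauser, Horne, Shimony, and Holt (1969). It takes only the values $\pm2$, so every state has probability $5/48$ or $1/48$, and $\pi\propto5^{S/4}$.

*The standard and grouped schemes.* Since $\pi\propto5^{S/4}$ and $S$ has no term in $x_1x_2$ or $x_3x_4$, the variables $x_1,x_2$ are independent given $(x_3,x_4)$, and $x_3,x_4$ are independent given $(x_1,x_2)$. Therefore

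$$\mathbf F_st=\mathbf F_gt=E\{E(t\mid x_1,x_2)\mid x_3,x_4\}.$$

By (4), each of the pairs $(x_1,x_2)$ and $(x_3,x_4)$ is uniformly distributed, and

$$\pi(x_1,x_2\mid x_3,x_4)=\frac14\Big(1+x_1\frac{x_3+x_4}3+x_2\frac{x_3-x_4}3\Big).$$

The functions $x_1$, $x_2$, $x_1x_2$ form an orthonormal basis for the mean 0 functions of $(x_1,x_2)$. Their images under $\mathbf F_g$ are $(x_3+x_4)/3$, $(x_3-x_4)/3$, and $0$. These are orthogonal, with squared norms $2/9$, $2/9$, and $0$. Thus

$$\|\mathbf F_s\|^2=\|\mathbf F_g\|^2=\frac29. \tag{5}$$

*The collapsed scheme.* Summing (4) over $x_4$ gives $\pi(x_1,x_2,x_3)=\{1+x_3(x_1+x_2)/3\}/8$. It follows that $E(x_2x_3)=1/3$ and

$$R_2x_2=\frac{x_3}{3+x_1x_3}=\frac{3x_3-x_1}8,\qquad R_1x_1=\frac{3x_3-x_2}8 .$$

Take $t=x_1+x_2$, so that $\|t\|^2=2$ and $R_3t=t$. Then

$$R_2t=\frac{7x_1+3x_3}8,\qquad \mathbf F_ct=R_1R_2t=\frac{45x_3-7x_2}{64},$$

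and so

$$\|\mathbf F_c\|^2\ge\frac{45^2+7^2-2\cdot45\cdot7/3}{2\cdot64^2}=\frac{233}{1024}>\frac29. \tag{6}$$

The last inequality is $2097>2048$. The collapsed scheme thus has a strictly larger norm than either of the others.

*The gap in the original argument.* Let $X$ and $Y$ be consecutive states of a stationary chain. Liu (1994, appendix) identifies $\|\mathbf F_g\|$ with the maximal correlation between $(x_2,\ldots,x_d)$ and $(y_1,\ldots,y_{d-2})$, and $\|\mathbf F_c\|$ with that between $(x_2,\ldots,x_{d-1})$ and $(y_1,\ldots,y_{d-2})$. He then uses the fact that deleting a variable cannot increase a maximal correlation.

That fact applies within a single joint distribution, whereas these two correlations come from different chains. For $d=3$ no harm is done, because $(x_2,y_1)$ has the same law under both. For $d\ge4$ the laws can differ. In the present example, $E\{x_2(y_1+y_2)\}=E(x_2\,\mathbf Ft)$ equals $2/9$ for the grouped chain and $1/8$ for the collapsed chain.

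### 3.2 Normal Means Observed With Error

Let $n=d-2\ge2$. Take $W=(x_1,\ldots,x_n)$ and $\varepsilon$ to be independent $N(0,I_n)$ vectors, and put $V=W+\sigma\varepsilon$ with $\sigma>0$. For a unit vector $u$, let $x_{d-1}=u^TV$, and let $x_d$ consist of the coordinates of $V$ along an orthonormal basis of $u^\perp$.

Given $W$, the components $x_{d-1}$ and $x_d$ are independent. Given $V$, the components $x_1,\ldots,x_n$ are independent. Hence $\mathbf F_st=\mathbf F_gt=E\{E(t\mid W)\mid V\}$.

We use the following classical fact (Mehler's formula; see Lancaster 1957). If $(a,b)$ is standard bivariate normal with correlation $r$, then the orthonormal Hermite polynomials satisfy $E\{h_k(a)\mid b\}=r^kh_k(b)$. Here $r=(1+\sigma^2)^{-1/2}$. The products $\prod_ih_{k_i}(x_i)$ with $\sum_i k_i\ge1$ form an orthonormal basis for the mean 0 functions of $W$. Their images are orthogonal, with norms $r^{\sum_i k_i}$, so

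$$\|\mathbf F_s\|^2=\|\mathbf F_g\|^2=\frac1{1+\sigma^2}. \tag{7}$$

For instance, take $n=2$, $u=(1,1)/\sqrt2$, and $\sigma^2=1/2$. After rescaling, $x_3=x_1+x_2+e_3$ and $x_4=x_1-x_2+e_4$, where $x_1,x_2,e_3,e_4$ are iid $N(0,1)$. Then $R_2x_2=(x_3-x_1)/2$ and $R_1x_1=(x_3-x_2)/2$, so $\mathbf F_c(x_1+x_2)=(3x_3-x_2)/4$. This gives a second counterexample:

$$\|\mathbf F_c\|^2\ge\frac{11}{16}>\frac23=\|\mathbf F_s\|^2.$$

Other choices of $u$ and $\sigma$ approach the worst case, as the Appendix shows.

## 4. GROUPING AND COLLAPSING FOR A GENERAL TARGET

**Theorem 1 (Corrected Three-Schemes Theorem).** Let $d\ge3$, and let $\pi$ be any target.

(a) $\|\mathbf F_g\|\le\|\mathbf F_s\|$.

(b) Suppose that, for each $i$ with $2\le i\le d-2$, the components $x_i$ and $x_d$ are conditionally independent given all the others. (This is no restriction when $d=3$.) Then $\|\mathbf F_c\|\le\|\mathbf F_g\|$.

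(c) With no independence assumption,

$$1-\|\mathbf F_g\|^2\le(d-2)\,(1-\|\mathbf F_c\|^2).$$

The next theorem shows that the assumption in (b) cannot be dropped and that the constant in (c) cannot be lowered, even if $\mathbf F_g$ is replaced by $\mathbf F_s$.

**Theorem 2.** Let $d\ge4$.

(a) There is a strictly positive distribution on $\{-1,1\}^d$ for which $\|\mathbf F_c\|>\|\mathbf F_g\|=\|\mathbf F_s\|$.

(b) For each $0<C<d-2$, there is a nondegenerate normal target, with $x_1,\ldots,x_{d-1}$ scalar and $x_d$ of dimension $d-3$, for which $\mathbf F_s=\mathbf F_g$ and

$$1-\|\mathbf F_g\|^2>C\,(1-\|\mathbf F_c\|^2).$$

The products in (3) explain the difference between the two operations. Grouping shrinks the projections at one end of a product, which amounts to multiplying by a contraction. Collapsing also shrinks those in the middle, and middle factors of $\mathbf F_g$ first appear at $d=4$. Collapsing may well help in a given problem. What can be guaranteed for every target is that it multiplies the time scale $1/(1-\|\mathbf F\|^2)$ by at most $d-2$.

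## APPENDIX: PROOFS

### Proof of Theorem 1

(a) By (2) and (3), $\mathbf F_g=\mathbf F_sR_{d-1}$, and $\|R_{d-1}\|\le1$.

(b) By assumption, $P_i$ and $R_i$ agree on functions of $X^-$ for $2\le i\le d-2$. Every $R_j$ produces such a function, so $\mathbf F_g=P_1R_2\cdots R_{d-1}$. By (2), $\mathbf F_c=R_1\mathbf F_g$, and $\|R_1\|\le1$.

(c) Put $n=d-2$ and $N_0=0$, and for $1\le k\le n$ define

$$N_k(s)=\big(\|s\|^2-\|P_1\cdots P_ks\|^2\big)^{1/2}.$$

As the square root of a nonnegative quadratic form, $N_k$ satisfies the triangle inequality. Also $N_k(s)\le\|s\|$, and $N_k(s)=N_{k-1}(s)$ whenever $P_ks=s$.

If $R_{d-1}=0$, then $\mathbf F_c=\mathbf F_g=0$ and the claim is trivial. Otherwise, let $t$ be a unit vector in the range of $R_{d-1}$. Set $t_{n+1}=t$ and $t_k=R_kt_{k+1}$ for $k=n,\ldots,1$, so that $t_1=\mathbf F_ct$. By Pythagoras,

$$\sum_{k=1}^n\|t_{k+1}-t_k\|^2=\|t\|^2-\|\mathbf F_ct\|^2. \tag{A.1}$$

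Since $P_kt_k=t_k$ by (2), the three properties of $N_k$ give

$$N_k(t_{k+1})\le\|t_{k+1}-t_k\|+N_{k-1}(t_k).$$

Summing over $k$, and then using Cauchy–Schwarz and (A.1), we obtain

$$1-\|\mathbf F_g\|^2\le N_n(t)^2\le\Big(\sum_{k=1}^n\|t_{k+1}-t_k\|\Big)^2\le n\,(1-\|\mathbf F_ct\|^2).$$

Because $\mathbf F_c=\mathbf F_cR_{d-1}$, the supremum of $\|\mathbf F_ct\|$ over these $t$ is $\|\mathbf F_c\|$. ∎

### Proof of Theorem 2

(a) For $d=4$, use (5) and (6). For $d>4$, place $d-4$ independent fair signs before the four variables of (4). Each scheme replaces the added signs by fresh independent ones and treats the other variables as before, so all three norms are unchanged.

(b) In the model of Section 3.2, fix a unit vector $u$ with no zero entries and with $nu_1^2>C$. Put $w_k=u_kx_k$ and $\gamma_k=u_k^2/(u_k^2+\sigma^2)$. Then $x_{d-1}$ is $\sum_kw_k$ plus an independent $N(0,\sigma^2)$ error, so for $k\le n$,

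$$R_kw_k=\gamma_k\Big(x_{d-1}-\sum_{j\ne k}w_j\Big),\qquad\|w_k-R_kw_k\|^2=\sigma^2\gamma_k. \tag{A.2}$$

Moreover, $R_k$ fixes $x_{d-1}$ and every $w_j$ with $j\ne k$.

Take $t=\sum_{j=1}^n(n+1-j)w_j$. This function lies in the range of $R_{d-1}$ and has $\|t\|^2\ge n^2u_1^2$. As before, set $t_{n+1}=t$ and $t_k=R_kt_{k+1}$. Each $t_k$ is a linear combination of $w_1,\ldots,w_n,x_{d-1}$.

Let $\sigma\to0$, so that every $\gamma_k\to1$. We claim that the coefficient of $w_j$ in $t_k$ tends to $k-j$. This holds for $k=n+1$. If it holds for $t_{k+1}$, then the coefficient $a_k$ of $w_k$ in $t_{k+1}$ tends to 1. By (A.2), applying $R_k$ sets that coefficient to 0 and subtracts $a_k\gamma_k\to1$ from the coefficient of every other $w_j$. The claim follows by downward induction.

Since $t_{k+1}-t_k=a_k(w_k-R_kw_k)$, equations (A.1) and (A.2) give

$$1-\|\mathbf F_c\|^2\le\frac{\sigma^2\sum_{k=1}^na_k^2\gamma_k}{\|t\|^2}\le\frac{\sigma^2\{1+o(1)\}}{nu_1^2}.$$

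By (7), $1-\|\mathbf F_g\|^2=\sigma^2\{1+o(1)\}$. As $nu_1^2>C$, the required inequality holds for all sufficiently small $\sigma$. ∎

*Comment.* The whole of (1) does hold for every $d$ if $\mathbf F_c$ is replaced by the operator of a different chain on $X^-$: draw $x_d$ from $\pi(x_d\mid X^-)$, run one grouped sweep, and discard $x_d$. The original argument is valid for that chain. Its operator is $P_d\mathbf F_g$, so the entire proof reduces to

$$\|P_d\mathbf F_sR_{d-1}\|\le\|\mathbf F_sR_{d-1}\|\le\|\mathbf F_s\|.$$

That chain still conditions on $x_d$, however, and in general it is not the collapsed Gibbs sampler.

## REFERENCES

Amit, Y. (1991), "On Rates of Convergence of Stochastic Relaxation for Gaussian and Non-Gaussian Distributions," *Journal of Multivariate Analysis*, 38, 82–99.

Badea, C., Grivaux, S., and Müller, V. (2011), "The Rate of Convergence in the Method of Alternating Projections," arXiv:1006.2047.

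Clauser, J. F., Horne, M. A., Shimony, A., and Holt, R. A. (1969), "Proposed Experiment to Test Local Hidden-Variable Theories," *Physical Review Letters*, 23, 880–884.

Gaitonde, J., and Mossel, E. (2024), "Comparison Theorems for the Mixing Times of Systematic and Random Scan Dynamics," arXiv:2410.11136.

Holroyd, A. E. (2011), "Some Circumstances Where Extra Updates Can Delay Mixing," arXiv:1101.4690.

Kwon, Y. (2026), "Cost Comparisons for Random and Deterministic Scans in Component-Wise Markov Chains," arXiv:2610.01121.

Lancaster, H. O. (1957), "Some Properties of the Bivariate Normal Distribution Considered in the Form of a Contingency Table," *Biometrika*, 44, 289–292.

Liu, J. S. (1994), "The Collapsed Gibbs Sampler in Bayesian Computations With Applications to a Gene Regulation Problem," *Journal of the American Statistical Association*, 89, 958–966.

Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler With Applications to the Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

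Mak, X., and Hobert, J. P. (2026), "Extensions of the Solidarity Principle of the Spectral Gap for Gibbs Samplers to Their Blocked and Collapsed Variants," arXiv:2601.06745.

Papamichalis, M., and Ruane, R. (2026), "Evidence Thresholds of Collapsed Structured Block Models," arXiv:2601.02828.

Roberts, G. O., and Sahu, S. K. (1997), "Updating Schemes, Correlation Structure, Blocking and Parameterization for the Gibbs Sampler," *Journal of the Royal Statistical Society*, Ser. B, 59, 291–317.

van Dyk, D. A., and Park, T. (2008), "Partially Collapsed Gibbs Samplers: Theory and Methods," *Journal of the American Statistical Association*, 103, 790–796.
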